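# ON THE SYNTHESIS OF STOCHASTIC CONTROLS FROM ONE DELAYED OBSERVATION

Claude

*Autonomous unpublished manuscript*

**§ 1. Introduction.** We are concerned with the controlled equation

$$dX(t)=\beta(t,X,U(t))\,dB(t)+\alpha(t,X,U(t))\,dt,\qquad X(0)=x,\quad 0\le t\le T, \tag{1.1}$$

where $B$ is an $n$-dimensional Brownian motion and $U$ takes values in a compact set $\Gamma\subset R^m$. The coefficients may depend on the past of $X$. We suppose that they are continuous, that they are Lipschitz in the path, and that the observed noise is uniformly non-degenerate. The synthesis problem asks how much of the trajectory a good controller has to know, and whether (1.1) can be solved when this knowledge is fed back.

Under Roxin's convexity condition, Nisio [9] proved that every response solves a closed loop equation whose feedback depends on the whole past. Her paper points to two difficulties. First, she gave an example, with the cost $X(1)X(2)$, in which no Markovian policy is optimal. The usual remedy is to enlarge the state by the statistics on which the cost depends, as in Brunick and Shreve [2]. For a general cost this means keeping the whole path. Secondly, when $\beta$ depends on the control, she left undecided whether the closed loop equation is solvable for every measurable feedback. For Markovian coefficients and policies it is, by Krylov's theorem [5, Ch. 2]. On the other hand, a feedback which inspects the germ of the path can detect its own variance and contradict it, as in an example of Soner, Touzi and Zhang [13, Appendix].

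In this paper we study policies which keep no memory,

$$U(t)=v(t,X(\varphi(t))),\qquad t-h\le\varphi(t)\le t. \tag{1.2}$$

At each instant the controller reads one value of the state, with a deterministic delay of at most $h$. Our main result is this. *If the control has some influence on $\beta\beta^*$ at every point, however weak, then for every $h>0$ the policies (1.2) are as good as all admissible controls.* They give the same infimum for every bounded continuous cost of the whole path, and their laws are dense in the set of all laws of responses (§ 5). No convexity is needed, and the policies we construct have unique strong solutions. We deduce this from a theorem for partial observation (§ 4). If the control influences the covariance of a linear output, then any piecewise constant feedback of the output history can be approximated by reading one output value at a time.

In § 7 we find the exact condition for this phenomenon among bounded systems of diffusion type in which the control has some effect at every point. It occurs if and only if the control influences the covariance at Lebesgue almost every point. For these systems it never occurs with a zero or constant delay. In § 6 we show, for bounded coefficients, that the closed loop equation is solvable for all policies (1.2) if and only if $\beta\beta^*$ does not depend on the control. In § 5 we also show that, if the covariance can be influenced everywhere, then for a residual set of bounded continuous costs the value of an optimal trajectory at each rational time determines its whole past.

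All these results come from one construction (§ 3). The controller cannot switch the noise off, but it can write any amount of information into the digits of a single value $X(z)$ in an arbitrarily short time. The construction uses observations of very high precision, and $\varphi$ is not monotone. Both $\varphi$ and $v$ depend on the required accuracy, and we do not claim that the infimum is attained by a policy (1.2).

Several ideas have earlier sources. Bismut [1] hid messages in the low digits of an exactly observed control, and Sahai and Mitter [11] signalled through a plant with bounded disturbances. Fabes and Kenig [3] and Safonov [10] showed that a uniformly elliptic diffusion may have a singular law at a fixed time. Our use of oscillations on rapidly shrinking scales is in the spirit of their examples. That a whole *segment* of the path carries information through its quadratic variation appears in [9, § 6] and in Scheutzow [12]. The infinite regress in § 6 is modelled on Tsirelson's example [14].

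We now fix the notation. $C_n$ is the space of continuous maps $[0,T]\to R^n$, and $\|f\|_t=\sup_{s\le t}|f(s)|$. An *admissible system* consists of a probability space with a filtration $(\mathfrak F_t)$, an $(\mathfrak F_t)$-Brownian motion $B$ and a progressively measurable $\Gamma$-valued control $U$. The solution $X=X^U$ of (1.1) is its *response*. We fix a $d\times n$ matrix $H$, call $Y=HX$ the *output*, and put

$$a(t,f,u)=H\beta\beta^*(t,f,u)H^*.$$

The case $H=I$ is that of complete observation. We say that the noise is *controllable at* $(t,f)$ if $a(t,f,\cdot)$ is not constant on $\Gamma$.

A *feedback* is a rule $U(t)=g(t,Y(\cdot\wedge t))$ with a Borel function $g$. A *solution* for it is an admissible system in which this equality holds for almost all $(t,\omega)$. A *step feedback* has the form $U(t)=g_j(Y(\cdot\wedge t_j))$ on $(t_j,t_{j+1}]$, for a finite partition $0=t_0<\dots<t_p=T$. It has a unique strong solution, obtained interval by interval.

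A *delayed Markovian policy* is a feedback $U(t)=v(t,Y(\varphi(t)))$, where $v$ and $\varphi$ are Borel and $0\le\varphi(t)\le t$. Its *lag* is $\sup_t(t-\varphi(t))$. It is *simple* if, on each interval $(t_j,t_{j+1}]$ of some finite partition, $v$ does not depend on $t$ and $\varphi$ is a constant not exceeding $t_j$. A simple policy is thus a step feedback.

We fix a point $u_*\in\Gamma$. The letters $C$ and $c$ denote positive constants which do not depend on the admissible system.

**§ 2. Estimates of responses.** The following assumptions are in force throughout the paper.

(A 1) $\alpha$ and $\beta$ are continuous on $[0,T]\times C_n\times\Gamma$.

(A 2) $|\alpha(t,f,u)-\alpha(t,g,u)|+|\beta(t,f,u)-\beta(t,g,u)|\le C\|f-g\|_t$.

(A 3) $a(t,f,u)\ge\lambda I$ for a constant $\lambda>0$.

For two controls with the same filtration and Brownian motion, put $\rho_t(U,U')=E\int_0^t|U-U'|\,ds$. The next two lemmas are standard.

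LEMMA 1. *There is a non-decreasing function $\varpi$ with $\varpi(0+)=0$ such that, for all admissible systems,*

$$E\|X\|_T^4\le C,\qquad E|X(t)-X(s)|^4\le C|t-s|^2, \tag{2.1}$$

$$E\sup_{u}|\beta(t,X,u)-\beta(s,X,u)|^2\le\varpi(|t-s|)^2, \tag{2.2}$$

$$E\|X^U-X^{U'}\|_t^2\le\varpi(\rho_t(U,U'))^2. \tag{2.3}$$

*Proof.* The coefficients have linear growth, so (2.1) follows from the inequalities of Burkholder and Gronwall. Hence the laws of all responses form a tight family. Given $\eta>0$, take a compact set $\mathcal K\subset C_n$ with $P(X\notin\mathcal K)\le\eta$ for every response. The coefficients are uniformly continuous on $[0,T]\times\mathcal K\times\Gamma$, and the event $\{X\notin\mathcal K\}$ contributes at most $C\sqrt\eta$ to their second moments. This gives (2.2). It also shows that

$$E\int_0^t\big(|\alpha(s,X^U,U)-\alpha(s,X^U,U')|^2+|\beta(s,X^U,U)-\beta(s,X^U,U')|^2\big)ds$$

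tends to $0$ uniformly as $\rho_t(U,U')\to0$. By (A 2) and Gronwall's inequality, a multiple of this quantity bounds the left side of (2.3). ∎

LEMMA 2. *Let $H=I$ and let $\alpha,\beta$ be bounded. For $f\in C_n$ with $f(0)=x$ and $r>0$, there is $c>0$ such that $P(\|X-f\|_T<r)\ge c$ for every response.*

*Proof.* We may assume that $f$ is Lipschitz. Put $g=r^2-|X-f|^2$. As long as $g>0$, the drift of $e^{Mt}g^2$ is at least $e^{Mt}(Mg^2-Cg+4\lambda(r^2-g))$. This is non-negative if $M$ is large. Stopping at the first zero of $g$, we get $r^4\le e^{MT}r^4P(\|X-f\|_T<r)$. ∎

**§ 3. Storage of information in one observation.** A *probe* is a triple $(\xi,u_0,u_1)$, where $\xi$ is a unit vector of $R^d$ and $u_0,u_1\in\Gamma$. We associate with it the functions

$$q_i(t,f)=\exp\big(-\tfrac12\,\xi\cdot a(t,f,u_i)\xi\big),\qquad i=0,1.$$

Fix a dense sequence of probes, denote their functions by $q_{k,0},q_{k,1}$, and put

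$$\Delta_J(t,f)=\sum_{k=1}^J\big(q_{k,0}(t,f)-q_{k,1}(t,f)\big)^2.$$

This function is continuous in $(t,f)$ and non-decreasing in $J$. A symmetric matrix is determined by its quadratic form, so

$$J\Delta_J(t,f)\to\infty\quad\text{as }J\to\infty,\ \text{ if the noise is controllable at }(t,f). \tag{3.1}$$

A *cell* consists of a probe, numbers $\varepsilon>0$ and $L\ge1$, and four times

$$s,\qquad s_1=s+L\varepsilon^2,\qquad s_2=s_1+\varepsilon^2,\qquad s_3=s_2+\varepsilon^2.$$

Let $b$ be an $\mathfrak F_s$-measurable *bit*, that is, a random variable with values in $\{0,1\}$. We say that $U$ *runs the cell with $b$* if

$$U=u_0\ \text{ on }(s,s_1],\qquad U=u_\iota\ \text{ on }(s_1,s_2],\qquad U=u_b\ \text{ on }(s_2,s_3], \tag{3.2}$$

where $\iota=0$ if $\cos(\xi\cdot Y(s_1)/\varepsilon)>0$, and $\iota=1$ otherwise. The first interval needs no observation, the second needs only $Y(s_1)$, and the third needs only $b$. So, if $b$ is a function of one earlier value of $Y$, then (3.2) is a piece of a simple delayed Markovian policy.

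PROPOSITION 1. *Let $0\le z'<z\le T$, $J\ge1$ and $\eta>0$. There exist finitely many consecutive cells in a compact subinterval of $(z',z)$, each marked $+$ or $-$, and a Borel function $D:R^d\to\{0,1\}$ with the following property. Let $b$ be an $\mathfrak F_{z'}$-measurable bit in any admissible system. If $U$ runs the $+$ cells with $b$ and the $-$ cells with $1-b$, then*

$$P\big(D(Y(z))\ne b,\ \Delta_J(z,X)>1/J\big)\le\eta. \tag{3.3}$$

In this situation we say that $U$ *writes $b$ into $Y(z)$*, and we call $D$ the decoder. Nothing is required of $U$ outside the cells, and the last cell ends before $z$. We may therefore apply the proposition again in the remaining time, and write further bits into the same value $Y(z)$.

LEMMA 3. *If $U$ runs a cell with $b$, then*

$$E\Big|E\Big(\cos\frac{\xi\cdot Y(s_3)}{\varepsilon}\,\Big|\,\mathfrak F_s\Big)-\frac1\pi(q_0-q_1)q_b\Big|\le r(L)+C\big(\sqrt L\,\varpi(3L\varepsilon^2)+L\varepsilon\big),$$

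*where $q_i=q_i(s,X)$ and $r(L)=\sum_{k\ne0}e^{-k^2\lambda L/2}$.*

*Proof.* Put $\theta=\xi\cdot Y(s_1)/\varepsilon$. In the increments of $Y$ after time $s$, discard the drift and replace $\beta(t,X,U(t))$ by $\beta(s,X,U(t))$. This gives

$$\theta=\xi\cdot Y(s)/\varepsilon+G_1+R_1,\qquad \xi\cdot Y(s_3)/\varepsilon=\theta+G_2+R_2,$$

where $G_1,G_2$ are the modified increments. By Lemma 1,

$$E|R_1|+E|R_2|\le C\big(\sqrt L\,\varpi(3L\varepsilon^2)+L\varepsilon\big).$$

Given $\mathfrak F_{s_1}$, the variable $G_2$ is centred Gaussian with variance $\xi\cdot(a(s,X,u_\iota)+a(s,X,u_b))\xi$. Therefore

$$E(\cos(\theta+G_2)\mid\mathfrak F_{s_1})=q_bq_\iota\cos\theta=q_bF(\theta),\qquad F(\theta)=q_0(\cos\theta)^+-q_1(\cos\theta)^-.$$

The function $F$ is $2\pi$-periodic, is bounded by $1$, has Lipschitz constant at most $1$, and has mean $(q_0-q_1)/\pi$. We may thus remove $R_1$ from its argument with an error at most $|R_1|$. Given $\mathfrak F_s$, the variable $G_1$ is centred Gaussian with variance at least $\lambda L$. Averaging over $G_1$ multiplies the $k$-th Fourier coefficient of $F$ by a factor at most $e^{-k^2\lambda L/2}$. So the average differs from the mean of $F$ by at most $r(L)$. ∎

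*Proof of Proposition 1.* We use $M=2NJ$ cells with a common $L$. Each of the first $J$ probes occurs $N$ times with the mark $+$ and $N$ times with the mark $-$. The $i$-th cell in order of time has scale $\varepsilon_i=\delta^i$, and the last cell ends at $z-\delta^{2M+2}$. For fixed $N,L$ and small $\delta$, all the cells lie in $(z',z)$. Let $\xi_i$ be the vector of the $i$-th cell, $\kappa_i=\pm1$ its mark, and $\tau_{i-1},\tau_i$ its end points. Define

$$S(y)=\frac1N\sum_{i=1}^M\kappa_i\cos\frac{\xi_i\cdot y}{\varepsilon_i},\qquad c_i=\cos\frac{\xi_i\cdot Y(\tau_i)}{\varepsilon_i}.$$

Below, $o(1)$ refers to $\delta\to0$ with $N$ and $L$ fixed. It is uniform over admissible systems.

Since $z-\tau_i\le CL\varepsilon_{i+1}^2$, (2.1) gives $E|Y(z)-Y(\tau_i)|/\varepsilon_i\le C\sqrt L\,\delta$. Hence

$$E\Big|S(Y(z))-\frac1N\sum_i\kappa_ic_i\Big|=o(1).$$

The variables $c_i-E(c_i\mid\mathfrak F_{\tau_{i-1}})$ are orthogonal and have variance at most $1$. So replacing each $c_i$ by its conditional expectation causes an error at most $\sqrt{2J/N}$ in $L^1$. We evaluate these conditional expectations by Lemma 3. By (2.1) and (2.2), the functions $q$ may be taken at $(z,X)$ instead of $(\tau_{i-1},X)$, with an error $o(1)$. A $+$ cell and a $-$ cell with the same probe then contribute together

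$$\frac1\pi(q_0-q_1)(q_b-q_{1-b})=\frac{(-1)^b}{\pi}(q_0-q_1)^2.$$

Consequently

$$E\Big|S(Y(z))-\frac{(-1)^b}{\pi}\Delta_J(z,X)\Big|\le\sqrt{2J/N}+2Jr(L)+o(1). \tag{3.4}$$

Put $D(y)=0$ if $S(y)>0$, and $D(y)=1$ otherwise. By Markov's inequality, the probability in (3.3) is at most $\pi J$ times the right side of (3.4). It remains to take $N$ and $L$ large, and then $\delta$ small. ∎

COROLLARY. *Let $0\le z'<z\le T$. There exist disjoint cells in $(z',z)$, a function $\{0,1,2,\dots\}\to\{0,1\}$ for each cell, and a Borel function $D:R^d\to\{0,1,2,\dots\}$ with the following property. Let $\nu$ be an $\mathfrak F_{z'}$-measurable non-negative integer, and let $U$ run each cell with the corresponding function of $\nu$. Then $D(Y(z))=\nu$ almost surely on the event that the noise is controllable at $(z,X)$.*

*Proof.* Let $(n_J)$ be a sequence in which every non-negative integer occurs infinitely often. Apply Proposition 1 successively for $J=1,2,\dots$, with $\eta=2^{-J}$, to write the bits $b_J=1_{\{\nu=n_J\}}$. Let $D_J$ be the decoders. By (3.1) and the Borel–Cantelli lemma, $D_J(Y(z))=b_J$ for all large $J$, almost surely on the stated event. Define $D(y)$ as the least $k$ such that $D_J(y)=1$ for infinitely many $J$ with $n_J=k$. Put $D(y)=0$ if there is no such $k$. ∎

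**§ 4. Synthesis by delayed Markovian policies.** We introduce the condition

(V) For the response $X$ of every step feedback, the noise is controllable at $(t,X)$ for almost all $(t,\omega)$.

It holds in particular when the noise is controllable at every $(t,f)$.

THEOREM 1. *Assume* (A 1)–(A 3) *and* (V). *Let $U^*$ be the control generated by a step feedback of the output, and let $X^*$ be its response. For all $h>0$ and $\eta>0$ there is a simple delayed Markovian policy $U(t)=v(t,Y(\varphi(t)))$ of lag at most $h$ such that, with the same Brownian motion,*

$$E\int_0^T|U-U^*|\,dt+E\|X^U-X^*\|_T^2\le\eta.$$

We first reduce the information used by $U^*$ to finitely many bits, in a way which tolerates small errors. A *comparison at time $r$* is a function $e(f)=1_{\{(Hf(r))_l>y\}}$ on $C_n$, where $1\le l\le d$ and $y\in R$. A step feedback $G(t,f)$ is *digital* if, on each $(t_j,t_{j+1}]$, it is a function $G_j$ of finitely many comparisons at times not exceeding $t_j$.

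LEMMA 4. *For every $\eta>0$ there are a digital feedback $G$ and $\delta>0$ such that any admissible control $U$ with*

$$E\int_0^T|U(t)-G(t,X^U)|\,dt\le\delta \tag{4.1}$$

*satisfies $\rho_T(U,U^*)\le\eta$.*

*Proof.* Let $(t_j)$ be the partition of $U^*$, and let $U_j^*$ be its value on $(t_j,t_{j+1}]$. We prove the assertion with $t_j$ in place of $T$, by induction on $j$. It is trivial for $j=0$. Suppose that it holds for $j$, and let $\eta>0$.

The $\sigma$-algebra of $HX^*(\cdot\wedge t_j)$ is generated by countably many comparisons. We can choose each threshold $y$ so that it is not an atom of $(HX^*(r))_l$. By martingale convergence and a nearest point projection onto $\Gamma$, there is a $\Gamma$-valued function $G_j$ of finitely many of these comparisons with

$$E|G_j(X^*)-U_j^*|\le\eta/4T.$$

The function $G_j$ is bounded, and it is almost surely continuous at $X^*$. By (2.3) there is $\eta'\in(0,\eta/4]$ such that $\rho_{t_j}(U,U^*)\le\eta'$ implies

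$$E|G_j(X^U)-G_j(X^*)|\le\eta/4T.$$

Take $G$ and $\delta\le\eta/4$ from the induction hypothesis for $\eta'$, and extend $G$ by $G_j$. If (4.1) holds on $[0,t_{j+1}]$, then

$$\rho_{t_{j+1}}(U,U^*)\le\eta'+\delta+\eta/4+\eta/4\le\eta.\qquad∎$$

*Proof of Theorem 1.* By (2.3) and Lemma 4, it suffices to construct, for a given digital feedback $G$ and $\delta>0$, a simple policy of lag at most $h$ which satisfies (4.1). Refine the partition $t_0<\dots<t_p$ of $G$ so that its mesh is at most $h/2$. Let $e_1,\dots,e_k$ include all the comparisons used by $G$, and let $r_1,\dots,r_k$ be their times. Let $\delta'>0$ be smaller than every $t_{j+1}-t_j$.

We construct the policy on $(t_j,t_{j+1}]$ for $j=0,1,\dots,p-1$ in turn. Step $j$ produces a time $z_j\in(t_j,t_j+\delta')$ and a decoder $D_{j,i}$ for each $i$ with $r_i\le t_j$.

Suppose that the policy has been constructed up to $t_j$. Continue it by the constant $u_*$, and denote the resulting control and response by $\bar U$ and $\bar X$. By (V) we can choose $z_j\in(t_j,t_j+\delta')$ such that the noise is almost surely controllable at $(z_j,\bar X)$. By (3.1) we can choose $J$ with $P(\Delta_J(z_j,\bar X)\le2/J)\le\delta'$. By (2.3) and the continuity of $\Delta_J$, there is $z'\in(t_j,z_j)$ such that

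$$P\big(\Delta_J(z_j,X^U)\le1/J\big)\le2\delta' \tag{4.2}$$

for every control $U$ which agrees with $\bar U$ up to time $z'$.

For each $i$ with $r_i\le t_j$, define a bit by

$$b_{j,i}=\begin{cases}D_{j-1,i}(Y(z_{j-1})),& \text{if } j\ge1\text{ and }r_i\le t_{j-1},\\ e_i(X),&\text{otherwise.}\end{cases}$$

Thus an old comparison is copied from $Y(z_{j-1})$, and a new one is read from $Y(r_i)$. Apply Proposition 1 successively in $(z',z_j)$, with this $J$ and the error bound $\delta'/k$, to write these bits into $Y(z_j)$. Let $D_{j,i}$ be the decoders. On the part of $(t_j,z_j]$ outside the cells, use $u_*$. On $(z_j,t_{j+1}]$, use the value of $G_j$ with each $e_i$ replaced by $D_{j,i}(Y(z_j))$. This completes step $j$.

The interval $(t_j,t_{j+1}]$ has been divided into finitely many pieces. On each piece the control is a fixed function of one earlier value of $Y$, taken not before $t_{j-1}$ (with $t_{-1}=0$). So the policy is simple, and its lag is at most $h$.

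By (3.3) and (4.2), with probability at least $1-3p\delta'$ we have $D_{j,i}(Y(z_j))=b_{j,i}$ for all $j$ and $i$. On this event, induction on $j$ gives $D_{j,i}(Y(z_j))=e_i(X)$. Hence $U(t)=G(t,X)$ on every $(z_j,t_{j+1}]$. The left side of (4.1) is therefore at most $(1+3T)p\,\delta'\operatorname{diam}\Gamma$. This is less than $\delta$ when $\delta'$ is small. ∎

**§ 5. Costs and laws under complete observation.** In this section $H=I$. Let $\mathcal P$ be the set of laws of all responses. Let $\mathcal Q_h\subset\mathcal P$ be the set of laws given by simple delayed Markovian policies of lag at most $h$. We consider costs

$$\mathcal J(U)=E\Big(\Phi(X)+\int_0^T\ell(t,X,U(t))\,dt\Big),$$

where $\Phi$ and $\ell$ are bounded and continuous, and $\ell$ is non-anticipative.

THEOREM 2. *Assume* (A 1)–(A 3) *and* (V) *with $H=I$, and let $h>0$.*

(i) *The infimum of $\mathcal J$ over simple delayed Markovian policies of lag at most $h$ equals its infimum over all admissible systems.*

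(ii) *$\mathcal Q_h$ is weakly dense in $\mathcal P$.*

*Proof.* (i) By Theorem 1, it is enough to show that step feedbacks give the same infimum as all admissible systems. The argument is the classical one of [5, Ch. 3]. Every admissible control is a $\rho_T$-limit of adapted step processes with finitely many values. By (2.3) we may thus restrict ourselves to controls which, on each interval $(t_j,t_{j+1}]$ of a partition, equal an $\mathfrak F_{t_j}$-measurable element of a finite set $\Gamma_0$.

Let $X^{j,f,u}$ coincide with $f$ up to $t_j$ and solve (1.1) afterwards with the constant control $u$. Put $V_p=\Phi$ and

$$V_j(f)=\min_{u\in\Gamma_0}E\Big(\int_{t_j}^{t_{j+1}}\ell(t,X^{j,f,u},u)\,dt+V_{j+1}(X^{j,f,u})\Big).$$

For each $u$ the expectation is bounded and continuous in $f$, and depends only on $f(\cdot\wedge t_j)$. Conditioning successively on the $\mathfrak F_{t_j}$, we see that each of the above controls costs at least $V_0(x)$. The step feedback which selects the first minimizer costs exactly $V_0(x)$.

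(ii) Let $\mathcal S$ be the closure of the set of laws given by step feedbacks. It is compact by (2.1), and it is the closure of $\mathcal Q_h$ by Theorem 1. We show that it is convex.

Take two step feedbacks, with responses $X^1,X^2$ on the Wiener space. Given $\eta$, let $G^1,G^2$ and a common $\delta$ be supplied by Lemma 4. Take $s>0$ with $s\operatorname{diam}\Gamma\le\delta$. Let $\tilde X^i$ be the response to the feedback which uses $u_*$ up to $s$ and $G^i$ afterwards. Then $E\|\tilde X^i-X^i\|_T\le\varpi(\eta)$.

Let $A_s$ be the event that the first coordinate of $\tilde X^1(s)=\tilde X^2(s)$ exceeds $x_1$. The process $X$ which equals $\tilde X^1$ on $A_s$ and $\tilde X^2$ elsewhere is the response of a step feedback. Now let $\eta$ and $s$ tend to $0$. By (2.2) and (A 3), $(X_1(s)-x_1)/\sqrt s$ converges in law to a non-degenerate centred Gaussian variable, so $P(A_s)\to1/2$. For a bounded Lipschitz function $\Phi$, Blumenthal's law gives $E(\Phi(X^i)\mid\mathfrak F_s)\to E\Phi(X^i)$ in $L^1$. Hence

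$$E\Phi(X)\to\tfrac12E\Phi(X^1)+\tfrac12E\Phi(X^2).$$

Thus $\mathcal S$ contains the midpoint of any two of its elements. Being closed, it is convex.

If some element of $\mathcal P$ were outside $\mathcal S$, the Hahn–Banach theorem would separate it strictly from $\mathcal S$ by a bounded continuous $\Phi$. This contradicts (i). ∎

The storage of § 3 has so far served as a means of approximation. For a typical cost, the optimal controls themselves perform it. Optimal controls exist, for example, under the hypotheses of [9, Theorem 5].

THEOREM 3. *Assume* (A 1)–(A 3) *with $H=I$, and let the noise be controllable at every $(t,f)$. For a residual set of $\Phi$ in the Banach space $C_b(C_n)$ the following holds. If an admissible system minimizes $E\Phi(X)$, then for every rational $z\in(0,T]$ the path $X(\cdot\wedge z)$ is almost surely a Borel function of $X(z)$.*

*Proof.* Let $V(\Phi)$ be the infimum of $E\Phi(X)$. Fix rationals $0\le r<z\le T$ and $\eta>0$. For $D:R^n\to R^n$ put $\Psi_D(f)=1\wedge|D(f(z))-f(r)|$. Let $\mathcal O$ be the set of $\Phi$ for which there exist a continuous $D$ and $\delta>0$ such that every response satisfies

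$$E\Phi(X)\le V(\Phi)+\delta\ \Longrightarrow\ E\Psi_D(X)\le\eta.$$

This set is open.

To see that it is dense, take $\Phi_0$ and $\kappa>0$, and an admissible system with $E\Phi_0(X)<V(\Phi_0)+\kappa\eta/4$. Choose finitely many comparisons at time $r$ which determine $X(r)$ accurately with high probability. Change the control only in $(z',z)$, where $z'>r$, so as to write these comparisons into $X(z)$. Choose $J$ and then $z'$ as for (4.2). If $z'$ is near enough to $z$, the strict inequality for the cost persists by (2.3), and the probability of a decoding error can be made as small as we please. So there is a Borel function $D$, and hence also a continuous one, with $E\Psi_D(X)<\eta/4$.

For $\Phi=\Phi_0+\kappa\Psi_D$ we get $V(\Phi)\le V(\Phi_0)+\kappa\eta/2$. Since $E\Phi_0(X)\ge V(\Phi_0)$ for every response, $\Phi$ belongs to $\mathcal O$, with $\delta=\kappa\eta/2$. Also $|\Phi-\Phi_0|\le\kappa$.

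Now let $\Phi$ lie in the intersection of these countably many open dense sets, and let $X$ be optimal. For each rational $r<z$, $X(r)$ is a limit in probability of functions of $X(z)$. The theorem follows from the continuity of the paths. ∎

**§ 6. Solvability of closed loop equations.** We turn to the question left undecided in [9, § 6].

THEOREM 4. *Assume* (A 1)–(A 3) *with $H=I$. Let $\alpha,\beta$ be bounded and let $h>0$. The following statements are equivalent.*

(a) *$\beta\beta^*(t,f,u)$ does not depend on $u$, for all $t$ and all $f$ with $f(0)=x$.*

(b) *Every feedback has a solution.*

(c) *Every delayed Markovian policy of lag at most $h$ has a solution.*

*Proof.* The implication (a)$\Rightarrow$(b) is essentially the corollary in [9, § 4]. Solve $dX=\beta(t,X,u_*)dW$, and let $U$ be the given feedback evaluated on $X$. By (a), the process $\int\beta(t,X,U)^{-1}\beta(t,X,u_*)dW$ is a Brownian motion. Girsanov's theorem, with the bounded integrand $(\beta^{-1}\alpha)(t,X,U)$, supplies the drift. Clearly (b) implies (c).

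Suppose that (a) fails. The set of points at which the noise is controllable is open, so it contains some $(t_0,f_0)$ with $t_0<T$ and $f_0(0)=x$. Choose $z_1>z_2>\cdots$ decreasing to $t_0$, with $z_1\le\min(T,t_0+h)$. Apply the corollary of § 3 to each interval $(z_{j+1},z_j)$, and let $D_j$ be the decoder. Consider the policy which writes the integer

$$D_{j+1}(X(z_{j+1}))+1$$

into $X(z_j)$ for every $j$, and uses $u_*$ outside the cells. It is a delayed Markovian policy of lag at most $h$.

Assume that it has a solution, and put $\nu_j=D_j(X(z_j))$. By Lemma 2, the noise is controllable at $(t_0,X)$ with positive probability. On this event it is controllable at $(z_j,X)$ for all large $j$. By the corollary we have, with positive probability,

$$\nu_{j+1}=\nu_j-1\qquad\text{for all large }j.$$

This is impossible for non-negative integers. So (c) fails. ∎

The same mechanism works without any delay, if the state has components which can be held still.

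EXAMPLE. *There are functions $k_0,k_1\in C^\infty[0,1]$ and a Borel function $\sigma$ with $2/3\le\sigma^2\le2$ such that the three-dimensional system*

$$dX=\sigma(t,X,I_0,I_1)\,dB,\qquad dI_i=k_i'(t)X\,dt\quad(i=0,1),$$

*started at the origin, has no weak solution on $[0,1]$.* This should be compared with the kinetic system, where $dI=X\,dt$ and Krylov's estimate has recently been proved for measurable coefficients [4], [8].

Let $k_i$ be a smooth function with values in $[0,1]$ which is positive exactly on the intervals $(2^{-j-1},2^{-j})$ with $j\equiv i\pmod 2$. Then

$$M_i=k_iX-I_i=\int_0^tk_i\,dX$$

is a function of time and the state. Put $\varepsilon_l=2^{-l^2}$, $d_l=\varepsilon_{l-1}\varepsilon_l$ and

$$D(y)=\limsup_{N\to\infty}\frac2N\sum_{l=1}^N\cos(y/\varepsilon_l).$$

Let $\Theta(r)=r/2$ for $0<r\le1/2$, and $\Theta(r)=1/2$ otherwise. On $(2^{-j-1},2^{-j})$, with $j\equiv i$, define

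$$\sigma=\big(1+\theta\cos(M_i/\varepsilon_l)\big)^{-1/2},\qquad\theta=\Theta(D(M_{1-i})),$$

where $l$ is determined by $d_{l+1}<\int_t^{2^{-j}}k_i^2\,ds\le d_l$. At the remaining times put $\sigma=1$.

Suppose that there is a solution. On the $j$-th interval $M_{1-i}$ is constant, so $\theta$ equals an $\mathfrak F_{2^{-j-1}}$-measurable variable $\theta_j\in(0,1/2]$. Consider the period which corresponds to a large $l$, and use the clock $\varepsilon_l^{-2}\int k_i^2dt$. Then $M_i/\varepsilon_l$ modulo $2\pi$ is a non-degenerate diffusion on the circle, with invariant density $(1+\theta_j\cos y)/2\pi$. It runs for the time $(d_l-d_{l+1})/\varepsilon_l^2$, which tends to infinity. Hence the expectation of $\cos(M_i/\varepsilon_l)$ at the end of the period, conditioned on the past at its beginning, tends to $\theta_j/2$.

The subsequent change of $M_i/\varepsilon_l$ up to time $2^{-j}$ has second moment at most $2d_{l+1}/\varepsilon_l^2=4^{-l}$, so it tends to $0$ almost surely. The strong law for bounded martingale differences now gives $D(M_i(2^{-j}))=\theta_j$. Therefore $\theta_{j-1}=\theta_j/2$ for $j\ge1$. This yields $0<\theta_0\le2^{-j-1}$ for every $j$, a contradiction.

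**§ 7. Systems of diffusion type.** Let $H=I$, $\beta(t,f,u)=\sigma(f(t),u)$ and $\alpha(t,f,u)=\gamma(f(t),u)$. Besides (A 1)–(A 3) we assume

(B 1) $\sigma$ and $\gamma$ are bounded.

(B 2) There is no $y$ at which both $\sigma\sigma^*(y,\cdot)$ and $\gamma(y,\cdot)$ are constant.

Let $Z$ be the closed set of $y$ at which $\sigma\sigma^*(y,\cdot)$ is constant, and let $|Z|$ be its Lebesgue measure.

THEOREM 5. *Under these assumptions, $\mathcal Q_h$ is dense in $\mathcal P$ for every $h>0$ if and only if $|Z|=0$. More precisely:*

(i) *If $|Z|=0$, the conclusions of Theorems 1 and 2 hold.*

(ii) *If $|Z|>0$, there are a bounded continuous $\Phi$ and $h,c>0$ with the following property. The infimum of $E\Phi(X)$ over admissible systems is $0$, but $E\Phi(X)\ge c$ for every solution of every delayed Markovian policy of lag at most $h$.*

(iii) *Whatever $Z$ may be, the conclusion of* (ii) *holds if we allow only policies whose delay $t-\varphi(t)$ has Lipschitz constant at most $1/2$.*

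Part (iii) includes ordinary Markovian policies. It is a consequence of the theory of Krylov and Safonov [7], which we use in the following form for Itô processes with bounded coefficients and uniformly non-degenerate diffusion (see [6]).

(K) Given $r\in(0,1]$ and $q>0$, there is $c>0$, depending otherwise only on $n$, $\lambda$ and the bounds of the coefficients, with the following property. If $s+2r^2\le T$ and a Borel set $A\subset(s+r^2,s+2r^2)\times\{|y-x_0|<r\}$ has measure at least $q$, then

$$E\Big(\int_s^{T}1_A(t,X(t))\,dt\,\Big|\,\mathfrak F_s\Big)\ge c\qquad\text{on }\{|X(s)-x_0|<r/2\}.$$

Let $\chi(f)$ be $f_1(T/4)-x_1$ truncated to $[-1,1]$. Put $\Omega_\pm=\{\chi(X)=\pm1\}\in\mathfrak F_{T/4}$. For any $x_0$ and $r>0$, Lemma 2 gives $c>0$ such that every response satisfies

$$P\big(\Omega_\pm,\ |X(s)-x_0|<r\big)\ge c,\qquad 3T/8\le s\le T. \tag{7.1}$$

The next lemma shows that an observation which falls in $Z$ cannot distinguish $\Omega_+$ from $\Omega_-$ with certainty.

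LEMMA 5. *For every $x_0$ there are a ball $O'$ with centre $x_0$ and $c>0$ such that*

$$P(\Omega_\pm,\ X(z)\in A)\ge c|A|$$

*for every response, every $z\in[T/2,T]$ and every Borel set $A\subset Z\cap O'$.*

*Proof.* Let $y\in Z$, and let $a_y$ be the constant value of $\sigma\sigma^*(y,\cdot)$. The process $\zeta=a_y^{-1/2}(X-y)$ has a drift $\hat\gamma$ and a covariance $\hat a$ satisfying

$$|\hat\gamma|\le K,\qquad|\hat a|\le K,\qquad|\hat a-I|\le K|\zeta|,$$

where $K\ge1$ does not depend on $y$ or on the control. For $s>0$ with $Ks^{1/4}\le1/2$, put

$$w(s,\zeta)=s^{-n/2}\exp\Big(-\frac{k(s)|\zeta|^2}{2s}-Ms^{1/4}\Big),\qquad k(s)=1+2Ks^{1/4},\quad M=8(n+1)K.$$

By Itô's formula, the drift of $w(z+\varepsilon-t,\zeta(t))$ is $wQ$, where $s=z+\varepsilon-t$ and

$$Q=\frac{k(k\,\zeta\cdot\hat a\zeta-|\zeta|^2)}{2s^2}+\frac{k'|\zeta|^2}{2s}+\frac{n-k\operatorname{tr}\hat a}{2s}-\frac{k\,\hat\gamma\cdot\zeta}{s}+\frac M4s^{-3/4}.$$

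Suppose that $|\zeta|\le s^{1/4}$. Since $k(1-Ks^{1/4})\ge1$ and $k'>0$, the first two terms are non-negative. The third is at least $-2nKs^{-3/4}$, and the fourth is at least $-2Ks^{-3/4}$. So $Q\ge0$. If $|\zeta|>s^{1/4}$, then

$$|wQ|\le Cs^{-n/2-2}(1+|\zeta|^2)e^{-|\zeta|^2/2s}\le C.$$

Thus $wQ\ge-C$ everywhere. For small $\tau$ and $0<\varepsilon\le\tau$ we obtain, on the event $\{|\zeta(z-\tau)|\le\sqrt\tau\}$,

$$E\big(w(\varepsilon,\zeta(z))\mid\mathfrak F_{z-\tau}\big)\ge(2\tau)^{-n/2}e^{-1-M}-C\tau.$$

Fix $\tau\le T/8$ so small that the right side is at least $1$.

Let $O'$ be the ball of radius $\sqrt{\lambda\tau}/2$ about $x_0$. If $y$ and $X(z-\tau)$ both lie in $O'$, then $|\zeta(z-\tau)|\le\sqrt\tau$. Put $\mu_\pm=P(\Omega_\pm,X(z)\in\cdot\,)$, and take $\Lambda$ with $\sigma\sigma^*\le\Lambda I$. By (7.1),

$$\int\varepsilon^{-n/2}e^{-|y'-y|^2/2\Lambda\varepsilon}\,\mu_\pm(dy')\ge c\qquad\text{for }y\in Z\cap O',\ \ 0<\varepsilon\le\tau.$$

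Let $\varepsilon\to0$. For almost every $y$, the left side tends to $(2\pi\Lambda)^{n/2}$ times the density of the absolutely continuous part of $\mu_\pm$. This proves the lemma. ∎

*Proof of Theorem 5.* By Krylov's estimate [5, Ch. 2], an Itô process with bounded coefficients and uniformly non-degenerate diffusion spends zero time in a Lebesgue null set. Hence $|Z|=0$ implies (V), and (i) follows.

For (ii), choose $x_0$ so that each of its neighbourhoods meets $Z$ in a set of positive measure. For (iii), let $x_0$ be arbitrary. Let $L^u$ be the generator for the constant control $u$. By (B 2) there is $\psi\in C_c^\infty(R^n)$ such that $L^u\psi(x_0)$ is not constant in $u$. For $|\kappa|\le1$ put

$$R(\kappa,y,u)=\max_{u'\in\Gamma}\kappa L^{u'}\psi(y)-\kappa L^u\psi(y)\ \ge0.$$

This function is Lipschitz in $y$, uniformly in $\kappa$ and $u$. There are $g>0$ and a ball $O$ with centre $x_0$ and radius $r\le\min(1,\sqrt{T/8})$ such that

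$$R(1,y,u)+R(-1,y,u)=\max_{u'}L^{u'}\psi(y)-\min_{u'}L^{u'}\psi(y)\ge g,\qquad y\in O,\ u\in\Gamma. \tag{7.2}$$

Define the bounded continuous cost

$$\Phi(f)=\int_{3T/4}^T\max_u\chi(f)L^u\psi(f(t))\,dt-\chi(f)\big(\psi(f(T))-\psi(f(3T/4))\big).$$

By Itô's formula,

$$E\Phi(X)=E\int_{3T/4}^TR(\chi(X),X(t),U(t))\,dt\ \ge0.$$

Take a partition containing $3T/4$, and the step feedback which chooses a Borel maximizer of $\chi(X)L^u\psi(X(t_j))$ at each $t_j\ge3T/4$. Its cost is at most $C$ times the square root of the mesh. So the infimum is $0$.

For a solution of a delayed Markovian policy of lag at most $h\le T/4$, (2.1) gives

$$E\Phi(X)\ge\int_{3T/4}^TE\,R\big(\chi(X),X(\varphi(t)),v(t,X(\varphi(t)))\big)\,dt-C\sqrt h. \tag{7.3}$$

It is enough to bound this integral below by a positive constant which does not depend on $h$ or on the policy.

In case (ii), apply Lemma 5 with $z=\varphi(t)$. Together with (7.2), it shows that the integrand is at least

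$$c\int_{Z\cap O\cap O'}\big(R(1,y,v(t,y))+R(-1,y,v(t,y))\big)\,dy\ge cg\,|Z\cap O\cap O'|>0.$$

In case (iii) we have $1/2\le\varphi'\le3/2$ almost everywhere. Hence $\varphi([3T/4,T])$ contains an interval $(s+r^2,s+2r^2)$ with $s\ge3T/8$. By (7.2), the cylinder $(s+r^2,s+2r^2)\times O$ is the union of its two subsets

$$A_\pm=\big\{(z,y):R\big(\pm1,y,v(\varphi^{-1}(z),y)\big)\ge g/2\big\}.$$

One of them has measure at least $r^2|O|/2$. With the corresponding sign, the integral in (7.3) is at least

$$\frac g3\,E\Big(1_{\Omega_\pm}\int_s^T1_{A_\pm}(z,X(z))\,dz\Big).$$

By (K) and (7.1), this is bounded below by a positive constant. ∎

EXAMPLE. Let $n=1$, $T=2$, $\Gamma=[-1,1]$ and

$$dX=(1+\varepsilon U)\,dB+U\,dt,\qquad0\le\varepsilon<1.$$

For $\varepsilon=0$ this is the system of Nisio's counterexample. Here $Z=R$, so Theorem 5 (ii) applies. For every $\varepsilon>0$ the set $Z$ is empty. Policies which read one value of the state, with an arbitrarily short delay, then give the same infimum as all admissible controls for every bounded continuous cost. By (2.1) and truncation, this holds also for her cost $X(1)X(2)$.
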